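# Which Noise Can We Afford? Quantal Response Beyond Logit in Extensive Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling, Fang and Kolter showed that the logit quantal response equilibrium (QRE) of the reduced normal form of a zero-sum game solves a small problem in sequence form, regularized by dilated entropy. Their theorem is tied to Gumbel noise, whereas QRE is defined for general noise. We remove this restriction and identify where tractability ends. For independent noise with a smooth upper tail, including Gaussian (probit), Laplace, logistic and Cauchy noise, the equilibrium and its derivatives can be computed to $k$ bits in time polynomial in $k$ and the size of the game tree. For noise with a sharp upper edge, such as uniform noise, approximating one equilibrium probability within $1/3$ is #P-hard. This gives a complete dichotomy for bounded piecewise rational densities. On both sides of it, a profile within $\varepsilon$ of its own quantal response can be found in time polynomial in the size and $1/\varepsilon$.

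## 1 Introduction

In a quantal response equilibrium, each player best responds after the payoff of every pure strategy has been perturbed by noise [McKelvey and Palfrey, 1995]. An extensive form game may have exponentially many pure strategies, so the definition involves exponentially many random variables. For Gumbel noise, Ling et al. [2018] overcame this obstacle. Their main theorem states that the QRE of the reduced normal form is realization equivalent to the saddle point of the sequence form game regularized by dilated entropy. This allowed them to learn games by differentiating through the equilibrium.

Here we ask what remains of that theorem under other noise. Later work has stayed within the logit family. Ling et al. [2019] treat nested logit models, and Hou et al. [2026] treat $n$ players and nonuniform reference strategies. The same correspondence connects multiplicative weights on the normal form with mirror descent on the sequence form [Farina et al., 2022; Bai et al., 2022]. It has also led to fast QRE solvers [Sokota et al., 2023] and to optimality results for dilated entropy [Fan et al., 2024; Soleymani et al., 2026]. There is a reason for this focus: among separable regularizers, only entropy lets global smoothing be carried out node by node [Mensch and Blondel, 2018]. Work on structured prediction usually avoids independent noise on all structures and perturbs their coordinates instead [Hazan and Jaakkola, 2012; Berthet et al., 2020], which is a different model. We know of no earlier polynomial-time algorithm for the probit QRE of the reduced normal form.

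Our approach uses dilated entropy at many temperatures at once. Apart from a short list of the best strategies, all strategies affect the outcome only through the upper tail of the noise. A smooth tail is close to a short signed sum of exponentials, and each exponential contributes a logit partition function. When the tail ends abruptly, the edge can instead be used to count the strategies with a given payoff.

We obtain a polynomial-time algorithm for smooth tails, a hardness result for sharp edges, and an approximation scheme that needs neither condition. We also derive the backward pass needed for learning. Complete proofs are in the Appendix.

## 2 Quantal Response in Normal Form Games

### 2.1 Quantal Response Equilibria

Fix a distribution function $F$ with a density bounded by an integer $L\ge1$. Suppose that a player's pure strategies $s$ have expected payoffs $y_s$. The *quantal response* is the distribution of $\arg\max_s(y_s+\xi_s)$, where the $\xi_s$ are independent with law $F$. A QRE is a pair of mixed strategies, each of which is the quantal response to the other. Gumbel noise gives the logit QRE, and Gaussian noise gives the probit QRE. Any rationality parameter is absorbed into the payoffs.

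### 2.2 Conditions on the Noise

The law $F$ is not part of the input, and constants may depend on it. Write $\psi=-\log F$.

1. $F$ is **explicit** if a piecewise polynomial within $2^{-k}$ of $F$ on all of $\mathbb R$, with rational coefficients and break points, can be computed in time $\mathrm{poly}(k)$.

2. $F$ has a **smooth tail** if there are a rational $t_0$ with $0<F(t_0)<1$ and an integer $A\ge1$ such that $\psi$ is $C^\infty$ on $[t_0,\infty)$ and
$$|\psi^{(j)}(t_0+t)|\le (Aj)^{Aj}(1+t)^{-j}\qquad(j\ge1,\ t\ge0).\tag{1}$$

3. $F$ has a **sharp edge** if $F(b)=1$ for some $b$, and there are $\alpha>0$, an integer $m>\alpha$ and $\kappa\in(0,1]$ such that $\psi$ is finite and $C^m$ on $[b-\kappa,b)$, with
$$\psi(b-t)\ge\kappa t^\alpha,\qquad |\psi^{(m)}(b-t)|\le t^{\alpha-m}/\kappa\qquad(0<t\le\kappa).\tag{2}$$

Section 4 verifies these conditions for standard distributions.

## 3 Solving Extensive Form Games

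### 3.1 Sequence Form Representation

We consider two-player zero-sum games with perfect recall. The *size* of a game is the bit length of its tree, with rational payoffs and chance probabilities written in binary. In sequence form [von Stengel, 1996], the min and max players choose realization plans $u$ and $v$, and the payoff is $u^TPv$.

Take one player, with $n$ sequences including the empty sequence $\emptyset$. Let $\mathcal A_i$ be the actions at information set $i$, let $p_i$ be its parent sequence, and let $\mathcal C_a$ be the information sets directly after sequence $a$. The pure strategies of the *reduced normal form* are the $0/1$ realization plans. They form a set $S\subseteq\{0,1\}^n$ of size $N\le2^n$. As in Ling et al. [2018], this reduction depends on the tree alone and not on the payoffs.

Against a fixed opponent, strategy $s$ earns $\langle x,s\rangle$ for some $x\in\mathbb R^n$. The partition function $Z(x)=\sum_{s\in S}e^{\langle x,s\rangle}$ equals $Z_\emptyset$ in the recursion
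$$Z_a=e^{x_a}\prod_{i\in\mathcal C_a}\ \sum_{a'\in\mathcal A_i}Z_{a'}.\tag{3}$$
The theorem of Ling et al. rests on the identity
$$\log Z(x)=\max_v\ \langle x,v\rangle-\mathrm{DE}(v),\qquad \mathrm{DE}(v)=\sum_i\sum_{a\in\mathcal A_i}v_a\log\frac{v_a}{v_{p_i}},\tag{4}$$
where $v$ ranges over realization plans and $\mathrm{DE}$ is the dilated entropy.

### 3.2 Beyond Dilated Entropy Regularization

For general $F$, define
$$\Phi(x)=\mathbb E\Big[\max_{s\in S}(\langle x,s\rangle+\xi_s)-\max_{s\in S}\xi_s\Big],\qquad Q(x)=\mathbb E\Big[\arg\max_{s\in S}(\langle x,s\rangle+\xi_s)\Big].$$
Thus $Q(x)$ is the realization plan of the quantal response. Let $R$ be the convex conjugate of $\Phi$. With subscripts marking the player, consider
$$\min_{u\in\operatorname{dom}R_u}\ \max_{v\in\operatorname{dom}R_v}\ u^TPv+R_u(u)-R_v(v).\tag{5}$$
For Gumbel noise $\Phi=\log Z-\log N$. By (4), $R=\mathrm{DE}+\log N$, so (5) is then the problem of Ling et al.

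Write $z=(u,v)\in\mathbb R^d$ and $Mz=(-Pv,\,P^Tu)$. The matrix $M$ is skew-symmetric. On $\mathbb R^d$ we use $\Phi$ for the sum of the two players' functions, and $Q$ for the pair of their responses.

**Theorem 1.** *Let $F$ have a bounded density. Problem (5) has a unique saddle point $z^*$. It is the unique solution of $z=Q(Mz)$, and it is realization equivalent to the unique QRE of the reduced normal form. Moreover:*

**(a)** *If $F$ is explicit and has a smooth tail, then $z^*$ can be computed within distance $2^{-k}$ in deterministic time polynomial in $k$ and the size of the game.*

**(b)** *If $F$ has a sharp edge, then approximating a given coordinate of $z^*$ within $1/3$ is #P-hard under Turing reductions, even for payoffs in $[-1,1]$.*

**(c)** *If $F$ is explicit, then realization plans $z$ with $\|z-Q(Mz)\|\le\varepsilon$ can be computed in deterministic time polynomial in $1/\varepsilon$ and the size of the game.*

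*Proof (Sketch).* For (a), the best perturbed payoff has distribution function $\prod_sF(t-\langle x,s\rangle)$. Wherever this exceeds $2^{-k}$, all but $O(k)$ factors have arguments in the smooth tail. We list the exceptional strategies. For the others we replace $\psi$ by a sum of exponentials, which turns the logarithm of their product into a combination of polynomially many partition functions. Integration gives $\Phi$, and convex minimization gives $z^*$.

For (b), a finite difference across the edge counts the solutions of a subset sum instance. A second player amplifies this exponentially small effect to a constant one.

For (c), approximate counting estimates $Q$, and a sequence of anchored problems turns these estimates into an approximate fixed point. The Appendix gives all details. ∎

The opening assertion is a sequence form version of the known duality between noise and regularization [Hofbauer and Sandholm, 2002]. On its own it says nothing about computation, because $R$ is defined through exponentially many variables. Parts (a) to (c) are the contribution. Parts (b) and (c) are compatible, since an approximate fixed point may be far from the exact one.

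### 3.3 Differentiable Learning in Sequence Form

The backward pass extends as well.

**Corollary 2.** *In the setting of Theorem 1(a), suppose that the density has bounded variation. Then $z^*$ is continuously differentiable in $P$, and its Jacobian can be computed within $2^{-k}$ in time polynomial in $k$ and the size of the game. With $H=\nabla^2\Phi(Mz^*)$, any differentiable loss $\mathcal L(z^*)$ satisfies*
$$\nabla_P\mathcal L=u^*y_v^T-y_u{v^*}^T,\qquad (y_u,y_v)=H(I+MH)^{-1}\nabla_z\mathcal L.$$

## 4 Examples

### 4.1 Unbounded Noise

Theorem 1(a) and Corollary 2 apply to the standard Gumbel, Gaussian, logistic, Laplace and exponential laws. They also apply to Student laws with integer degrees of freedom, including the Cauchy law. All these densities have bounded variation.

In each case $1-F(\zeta)$ is analytic far out in the sector $|\arg\zeta|\le\pi/8$ and tends to zero there. For large $t_0$, therefore, $|\psi|\le1$ on the disc of radius $(1+t)/4$ about $t_0+t$. Cauchy's estimate gives (1) with $A=4$.

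For explicitness, discard tails of mass $2^{-k}$. The rest of the line is covered by $O(k)$ intervals on each of which the density extends analytically, with a uniform bound, to a distance of twice the interval's length. Intervals of constant length work for the first five laws, and geometrically growing ones work for Student laws. Interpolating the density with degree $O(k)$ and integrating gives the required approximation.

### 4.2 Bounded Noise

Suppose that $1-F(b-t)=t^\alpha g(t)$ for small $t\ge0$, with $\alpha\ge1$, $g$ smooth and $g(0)>0$. The $j$th derivative of this expression is $O(t^{\alpha-j})$, so the chain rule gives (2). Theorem 1(b) therefore applies to uniform, triangular and upper-truncated Gaussian noise, and to every beta law with bounded density.

### 4.3 Discussion

The two conditions do not cover every law, but they do exhaust a natural class.

**Corollary 3.** *Let the density be bounded and proportional to a piecewise rational function with finitely many pieces, rational coefficients and rational break points. If the noise is unbounded above, the conclusion of Theorem 1(a) holds. Otherwise, the conclusion of Theorem 1(b) holds. Part (c) applies in both cases.*

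*Proof.* No piece has a pole on its closed interval, and the unbounded pieces are $O(|\zeta|^{-2})$. The argument for Student laws shows that $F$ is explicit, with the normalizing constant obtained by the same integration. It also gives (1) when the noise is unbounded above. Otherwise, the density vanishes to finite order, possibly zero, at the top of its support, and Section 4.2 applies. ∎

The location of a singularity matters. The kink in the Laplace density is harmless, whereas truncating a Gaussian from above at any fixed point makes the problem #P-hard.

## 5 Conclusion

The reduced normal form QRE remains tractable and differentiable well beyond Gumbel noise, and dilated entropy supplies the subroutine needed to compute it. A sharp upper edge destroys this tractability. Our results concern complexity only: the running times are polynomials of high degree, and we have not implemented the algorithms. Designing a practical probit solver remains open.

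## A Proofs and derivations

**Notation.** Unmarked norms are Euclidean, and accuracy is additive. We write "poly" for a polynomial in $k$ and the input length. Errors of size $O(2^{-k})$ are absorbed by increasing $k$.

We use two elementary facts. First, $\log Z(x)$ can be computed to accuracy $2^{-k}$ in polynomial time by running (3) on logarithms, where rounding errors only add. The max-plus version of (3) maximizes a linear function over $S$. Second, for explicit $F$ we can compute $T\le2^{\mathrm{poly}(k)}$ with $\Pr(|\xi|>T)\le2^{-k}$. This holds because a bounded piecewise polynomial is constant beyond its extreme break points.

### A.1 Equivalence to reduced normal form

The expression inside the expectation defining $\Phi$ is convex and $\sqrt n$-Lipschitz in $x$, and it vanishes at $x=0$. At each $x$ the maximizer is almost surely unique and is the gradient of this expression. By dominated convergence, $\Phi$ is convex and differentiable with $\nabla\Phi=Q$.

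Suppose that the maximizers at $x$ and $x'$ are $s\ne s'$. Then $\xi_s-\xi_{s'}$ lies between $\langle x,s'-s\rangle$ and $\langle x',s'-s\rangle$. For a given pair, this has probability at most $L\sqrt n\|x-x'\|$. A union bound over pairs shows that $Q$ is $K$-Lipschitz on $\mathbb R^d$, where $K=d4^dL$.

Brouwer's theorem gives a solution of $z=Q(Mz)$. If $z$ and $z'$ are solutions, cocoercivity of the gradient of a smooth convex function gives
$$\|z-z'\|^2/K\le\langle Q(Mz)-Q(Mz'),\,Mz-Mz'\rangle=\langle z-z',M(z-z')\rangle=0.$$
So the solution $z^*$ is unique.

The realization plans of any QRE satisfy this equation, and they determine the QRE as the pair of responses to them. Conversely, the responses to $z^*$ form a QRE. Finally, $(u,v)$ is a saddle point of (5) exactly when $-Pv\in\partial R_u(u)$ and $P^Tu\in\partial R_v(v)$. By conjugacy, this says $z=Q(Mz)$. ∎

### A.2 Smooth tails: proof of Theorem 1(a)

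#### Part 1: Sums of exponentials

Approximation by exponential sums is a classical tool; see Beylkin and Monzón [2005]. We need the following constructive version.

**Lemma 4.** *Let $B,C\ge2$ be integers. Suppose that $\varphi$ is $C^\infty$ on $[0,\infty)$, with $|\varphi|\le B$ and $|\varphi^{(j)}(c)|\le B(Aj)^{Aj}(1+c)^{-j}$ for $j\ge1$. In time $\mathrm{poly}(k,\log B,\log C)$, using values of $\varphi$ with polynomially many bits, we can approximate $\varphi$ on $[0,C]$ within $2^{-k}$ by*

*(i) a piecewise polynomial, and*

*(ii) a sum $\sum_la_le^{-\beta_lc}$ with rational $a_l$ and rational $\beta_l\ge0$.*

*Proof.* Set $j=k+\lceil\log_2B\rceil+1$, $h=1/(16(Aj)^A)$ and $g_l=(1+h)^l$. Let $\bar l=O(h^{-1}\log C)$ be the least index with $g_{\bar l}\ge1+C$. For $1\le l\le\bar l$, put
$$J_l=\{c\ge0:\ g_{l-2}\le1+c\le g_{l+1}\}.$$
These intervals cover $[0,C]$, and $J_l$ has length at most $4hg_{l-2}$. Interpolation at $j$ equally spaced points of $J_l$ therefore has error at most $B(Aj)^{Aj}(4h)^j=B4^{-j}$ on $J_l$. Errors in the data are amplified by at most $j^{j+1}$. We thus obtain rational polynomials $q_l$ with $|\varphi-q_l|\le2^{-k}$ on $J_l$, which proves (i).

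For (ii), fix a rational $\rho$ within $h/8$ of $1/e$, and let $D$ be an integer to be chosen. Put $\theta_0=0$, $\theta_{\bar l}=1$, and
$$\theta_l(c)=\Pr\big[\mathrm{Bin}(D,e^{-(1+c)/g_l})\ge\rho D\big]\qquad(1\le l<\bar l).$$
These functions increase with $l$. So the weights $\omega_l=\theta_l-\theta_{l-1}$ are nonnegative and sum to one.

The success probability in $\theta_l$ is at least $1/e+h/4$ when $1+c\le g_{l-1}$. It is at most $1/e-h/4$ when $1+c\ge g_{l+1}$. Hoeffding's inequality then gives $\omega_l\le e^{-Dh^2/32}$ on $[0,C]\setminus J_l$. Hence, on $[0,C]$,
$$\Big|\varphi-\sum_l\omega_lq_l\Big|\le2^{-k}+\bar l\,e^{-Dh^2/32}\max_l\sup_{[0,C]}|\varphi-q_l|.$$
The last factor is at most $2^{\mathrm{poly}}$ and does not depend on $D$. A polynomially large $D$ makes the second term at most $2^{-k}$.

Now replace the argument $c$ of each $q_l$ by $(1-e^{-\eta c})/\eta$. This number lies in $[0,C]$ and is within $\eta C^2$ of $c$. Since $|q_l'|\le2^{\mathrm{poly}}$ on $[0,C]$, a suitable $\eta=2^{-\mathrm{poly}}$ changes the sum by at most $2^{-k}$.

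Expanding gives polynomially many exponentials in $c$, with nonnegative rational rates and coefficients of size at most $2^{\mathrm{poly}}$. Each exponential is at most one on $[0,C]$, so the coefficients may be rounded to rationals. ∎

#### Part 2: Removing the best strategies

Fix a rational $x$. Let $y_1\ge\dots\ge y_N$ be the payoffs $\langle x,s\rangle$, listed with multiplicity.

**Lemma 5.** *In time polynomial in $r$, $k$ and the input length, we can list the best $\min(r,N)$ strategies. If $N>r$, we can also compute $\sum_{i>r}e^{-\beta(y_r-y_i)}$ to accuracy $2^{-k}$ for any given rational $\beta\ge0$.*

*Proof.* We partition as in Lawler [1972]. A *cylinder* is the set of vectors in $\{0,1\}^n$ with a given prefix. The complement of any $r$ vectors is a disjoint union of at most $rn$ cylinders, one for each branch leaving their prefix tree.

For a fixed cylinder, the number $e(s)$ of disagreements between $s$ and the prefix is affine in $s$. For $\Xi>\|x\|_1$, maximizing $\langle x,s\rangle-\Xi e(s)$ over $S$ finds the best strategy in the cylinder or shows that it contains none. Repeating this step lists the strategies in order.

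For each cylinder left after removing the best $r$ strategies, consider
$$\sum_{s\in S}\exp\big(\beta(\langle x,s\rangle-y_r)-\Xi e(s)\big).$$
The terms inside the cylinder are the ones we want, and each is at most one. The others total at most $2^ne^{\beta\|x\|_1-\Xi}$, which is below $2^{-k}/(rn)$ for a suitable $\Xi$ of polynomial bit length. The logarithm of the sum is a known constant plus a value of $\log Z$. Since the sum is at most $2^n+1$, polynomially many bits of its logarithm determine it to the required accuracy. Add over the cylinders. ∎

#### Part 3: Evaluating $\Phi$

Let $W_x(t)=\prod_iF(t-y_i)$, the distribution function of the best perturbed payoff.

**Lemma 6.** *A piecewise polynomial within $2^{-k}$ of $W_x$ on $\mathbb R$ can be computed in polynomial time.*

*Proof.* Choose $r=O(k)$ with $F(t_0)^r\le2^{-k}$. A product of at most $r$ shifts of $F$ can be approximated directly, because degrees and numbers of break points add under multiplication. This settles the case $N\le r$.

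Otherwise write $t=t_0+y_r+\tau$. If $\tau<0$, each of the first $r$ factors is at most $F(t_0)$, so we approximate $W_x$ by zero. If $\tau\ge0$, then
$$W_x(t)=e^{-\Lambda(\tau)}\prod_{i\le r}F(t-y_i),\qquad\Lambda(\tau)=\sum_{i>r}\psi(t_0+\tau+c_i),$$
where $c_i=y_r-y_i\in[0,\|x\|_1]$. It remains to approximate $e^{-\Lambda}$.

For rational $\tau\ge0$, the function $c\mapsto\psi(t_0+\tau+c)$ satisfies the hypotheses of Lemma 4, by (1). Its values are computable because $F$ is explicit and at least $F(t_0)$ on this range. Lemma 4(ii), applied with accuracy $2^{-k-n}$, gives
$$\Big|\Lambda(\tau)-\sum_la_l\sum_{i>r}e^{-\beta_lc_i}\Big|\le2^{-k}.$$
Lemma 5 computes the inner sums to accuracy $2^{-k}/(1+\sum_l|a_l|)$. The same procedure works for any higher accuracy with $r$ unchanged. So $\Lambda(\tau)$ can be evaluated to any polynomial number of bits.

Choose $T\le2^{\mathrm{poly}}$ with $\psi(t_0+T)\le2^{-k-n}$. For $\tau\ge T$ we approximate $e^{-\Lambda}$ by one. By (1), $\Lambda$ itself satisfies the hypotheses of Lemma 4 with $B=O(2^n)$. Part (i) gives a piecewise polynomial $\tilde\Lambda$ within $2^{-k}$ of $\Lambda$ on $[0,T]$.

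The function $\Lambda$ is nonincreasing and $O(2^n)$-Lipschitz. Bisection therefore finds $\tau_0\in[0,T]$ such that $\Lambda(\tau_0)\le k+3$, and either $\tau_0=0$ or $\Lambda(\tau_0)\ge k$. On $[0,\tau_0)$ we approximate $e^{-\Lambda}$ by zero. On $[\tau_0,T]$ we substitute $\tilde\Lambda$ into a Taylor polynomial of $e^{-w}$ of degree $O(k)$, accurate to $2^{-k}$ for $|w|\le k+4$. ∎

Now clip both maxima in the definition of $\Phi$ to an interval $[-T,T]$. The expected difference becomes $\int_{-T}^T(W_0-W_x)\,dt$. The two maxima differ by at most $\|x\|_1$, so
$$\Big|\Phi(x)-\int_{-T}^T(W_0-W_x)\,dt\Big|\le\|x\|_1\,N\Pr\big(|\xi|>T-\|x\|_1\big).$$
Choose $T\le2^{\mathrm{poly}}$ to make the right side at most $2^{-k}$. Apply Lemma 6 with accuracy $2^{-k}/T$ and integrate exactly. This evaluates $\Phi(x)$ to accuracy $O(2^{-k})$ in polynomial time.

#### Part 4: Finding the equilibrium

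We use the following consequence of Grötschel et al. [1988, Theorem 4.3.13]. Let a convex function on $\mathbb R^d$ have a known Lipschitz bound and an oracle returning its values to any requested accuracy. Then a point of a rational box whose value is within $2^{-k}$ of the minimum over the box can be found in oracle time polynomial in $d$, $k$ and the bit lengths of the box and the bound.

Let $Y=[-B,B]^d$ with $B=1+\sum_{i,j}|M_{ij}|$. Define the duality gap
$$G(z)=\Phi(Mz)+\max_{y\in Y}\big(\langle y,z\rangle-\Phi(y)\big).$$
This function is convex and $2^{\mathrm{poly}}$-Lipschitz. By Part 3 and the result just quoted, it can be evaluated in polynomial time. At $z^*$ the maximum is attained by $y=Mz^*$, so $G(z^*)=\langle Mz^*,z^*\rangle=0$.

For $z\in[0,1]^d$, put $\Delta=z-z^*$ and $y=Mz^*+\Delta/K\in Y$. Convexity, smoothness and skew-symmetry give
$$\begin{aligned}
\Phi(Mz)&\ge\Phi(Mz^*)+\langle z^*,Mz\rangle,\\
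\Phi(y)&\le\Phi(Mz^*)+\langle z^*,\Delta\rangle/K+\|\Delta\|^2/(2K),\\
\langle y,z\rangle&=-\langle z^*,Mz\rangle+\langle z,\Delta\rangle/K.
\end{aligned}$$
Hence $G(z)\ge\|z-z^*\|^2/(2K)$. Minimizing $G$ over $[0,1]^d$ to accuracy $4^{-k}/(2K)$ yields a point within $2^{-k}$ of $z^*$. Since $\log K=O(d)$, this takes polynomial time. ∎

### A.3 Sharp edges: proof of Theorem 1(b)

Given positive integers $w_0,w_1,\dots,w_n$, let $a$ be the number of sets $I\subseteq\{1,\dots,n\}$ whose weight $w(I)=\sum_{i\in I}w_i$ equals $w_0$. Computing $a$ is #P-hard. Indeed, counting perfect matchings is #P-hard [Valiant, 1979], and it reduces to this problem by reading the incidence vector of each edge as a number in a large base.

#### Part 1: Counting with the edge

Put $\varphi(t)=\psi(b-t)$. Then $\varphi(t)=0$ for $t\le0$, and $\varphi(t)\le2Lt$ for $0\le t\le1/(2L)$. Choose $\delta=2^{-\mathrm{poly}}$ such that
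$$(w_0+1)\delta\le\min(\kappa,\,2^{-n-1}/L),\qquad n\delta\max_iw_i\le1/2.$$
Define
$$\Lambda(\tau)=\sum_I\varphi(\tau-\delta w(I)).$$
For $0<\tau\le(w_0+1)\delta$ we have $0\le\Lambda(\tau)\le1$. For $0<h\le\delta/(2m)$, only the empty set contributes to $\Lambda(h)$, so $\Lambda(h)=\varphi(h)\ge\kappa h^\alpha$. Consider the finite difference
$$\Delta=\sum_{j=0}^m(-1)^j\binom mj\Lambda(\delta w_0+h-jh).$$

- A set with $w(I)>w_0$ contributes zero.
- A set with $w(I)=w_0$ contributes exactly $\varphi(h)$.
- For a set with $w(I)<w_0$, all arguments of $\varphi$ lie in $[\delta/2,\kappa]$. By (2), its contribution has absolute value at most $h^m(\delta/2)^{\alpha-m}/\kappa$.

Therefore
$$\big|\Delta/\Lambda(h)-a\big|\le2^n\kappa^{-2}(2h/\delta)^{m-\alpha}.$$
Since $m>\alpha$, a suitable $h=2^{-\mathrm{poly}}$ makes this at most $1/4$. To recover $a$, it is thus enough to compute $\pi=e^{-\Lambda(\tau)}\in[1/e,1]$ within $3\gamma$ at each of these $m+2$ points $\tau$, for a suitable $\gamma=2^{-\mathrm{poly}}\le\min(\kappa,1/10)$.

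#### Part 2: The game

Set $\eta=\gamma/(2^{n+2}L)$. Let $\zeta$ be the maximum of $2^\ell$ independent noise variables. Then $\zeta\le b$ almost surely. By (2), a polynomially large $\ell$ ensures
$$\Pr(\zeta\le b-\eta\gamma)\le\exp\big(-2^\ell\kappa(\eta\gamma)^\alpha\big)\le\gamma/2.\tag{6}$$

In a *copy gadget*, chance shows a player a uniform element of $\{1,\dots,\ell\}$, and the player picks a bit that does not affect payoffs. The gadget has $O(\ell)$ nodes and turns the preceding action into $2^\ell$ reduced strategies. For a rational $\theta\in[0,1]$, build the following game.

1. The max player chooses *stop* or *go*. Stop costs $\tau$ and is followed by a copy gadget. After go, chance shows him a uniform $i\in\{1,\dots,n\}$, and he chooses between the costs $n\delta w_i$ and $0$.
2. The min player, who has observed nothing, chooses *bet* or *pass*. Each is followed by a copy gadget. If she bets, the max player's payoff changes by $\eta(\theta-\mathbf 1[\text{stop}])$.

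This game has perfect recall, polynomial size and payoffs in $[-1,1]$.

Consider its QRE. Up to a common constant, the max player has $2^\ell$ strategies with payoff $-\tau-\eta u^*_{\rm bet}$, and one strategy with payoff $-\delta w(I)$ for each $I$. The best perturbed payoff in the second group has distribution function $W(t)=\prod_IF(t+\delta w(I))$. This function is $2^nL$-Lipschitz, and $W(b-\tau)=\pi$. Since $v^*_{\rm stop}=\mathbb E\,W(\zeta-\tau-\eta u^*_{\rm bet})$, (6) gives
$$|v^*_{\rm stop}-\pi|\le2^nL\cdot2\eta+\gamma/2=\gamma.$$

For the min player, the advantage of bet over pass is $\eta(v^*_{\rm stop}-\theta)$. If $\theta\le\pi-2\gamma$, the advantage is at least $\eta\gamma$. She then bets whenever some copy of bet has noise above $b-\eta\gamma$, so $u^*_{\rm bet}\ge0.95$ by (6). Symmetrically, $\theta\ge\pi+2\gamma$ implies $u^*_{\rm bet}\le0.05$.

Take an estimate of $u^*_{\rm bet}$ with error at most $1/3$. If it exceeds $1/2$, then $\pi>\theta-2\gamma$. Otherwise $\pi<\theta+2\gamma$. Bisection on $\theta$ therefore finds $\pi$ within $3\gamma$ using $O(\log(1/\gamma))$ estimates. ∎

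### A.4 Approximate equilibria: proof of Theorem 1(c)

Throughout this subsection, $0<\varepsilon<1$.

#### Part 1: Estimating the response

**Lemma 7.** *For explicit $F$ and rational $x$, the vector $Q(x)$ can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* We use the sparsification idea from approximate knapsack counting [Gopalan et al., 2011]. For a finite multiset $\mathcal Y$ of reals, let $c_{\mathcal Y}(y)$ count its elements that are at least $y$. Call $\mathcal Y'$ a *$\lambda$-sketch* of $\mathcal Y$ if $c_{\mathcal Y'}\le c_{\mathcal Y}\le\lambda c_{\mathcal Y'}$ everywhere.

Unions preserve the factor $\lambda$. Forming all pairwise sums multiplies the two factors, because $c_{\mathcal X+\mathcal Y}(y)=\sum_{t\in\mathcal X}c_{\mathcal Y}(y-t)$ lets us replace one multiset at a time.

A multiset with at most $2^n$ elements has a $(1+\eta)$-sketch with $O(n/\eta)$ distinct values. To build it, scan the values downward. Keep the first value, and then each value whose count exceeds $1+\eta$ times the count at the last kept value. Assign multiplicities so that the counts agree at the kept values.

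Fix a sequence $a$. Let $\mathcal Y^1$ and $\mathcal Y^0$ be the multisets of payoffs of the strategies with $s_a=1$ and $s_a=0$. To sketch $\mathcal Y^1$, delete the alternatives to the actions on the path to $a$. Then run (3) with unions in place of sums and pairwise sums in place of products, compressing after each of the $O(n)$ binary operations. The multiset $\mathcal Y^0$ is the union of the corresponding multisets $\mathcal Y^1$ for the deleted alternatives. If it is empty, then $Q_a=1$. Otherwise, taking $\eta$ to be a small multiple of $\varepsilon/n$ gives $(1+\varepsilon)$-sketches of both.

For either multiset, let $\Lambda=\sum_y\psi(t-y)$, and let $\Lambda'$ be the same sum over its sketch. The function $y\mapsto\psi(t-y)$ is nonnegative and nondecreasing. Integrating over its level sets gives $\Lambda'\le\Lambda\le(1+\varepsilon)\Lambda'$, with infinite values allowed. Hence $|e^{-\Lambda}-e^{-\Lambda'}|\le\varepsilon$ for every $t$.

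Now $Q_a(x)$ is the probability that the perturbed maximum over $\mathcal Y^1$ exceeds the independent perturbed maximum over $\mathcal Y^0$. Sketching changes each distribution function by at most $\varepsilon$, so it changes this probability by at most $2\varepsilon$.

The sketched distribution functions $W^0$ and $W^1$ can be evaluated in polynomial time. They are $2^nL$-Lipschitz and have negligible tails beyond $\pm2^{\mathrm{poly}}$. Bisection cuts the line into $O(1/\varepsilon)$ intervals of $W^1$-mass at most $\varepsilon$. Since $W^0$ is monotone, the resulting Stieltjes sum is within $\varepsilon$ of $\int W^0\,dW^1$. Repeat for every $a$ and rescale $\varepsilon$. ∎

#### Part 2: Solving with coarse estimates

The Lipschitz constant of $Q$ may be exponential, while Lemma 7 provides only inverse polynomial accuracy. We handle this with recursive regularization [Allen-Zhu, 2018; Chen and Luo, 2024].

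**Lemma 8.** *Let $\mathcal T(y)=g(y)+\Omega y$ on $\mathbb R^d$, where $\Omega$ is rational and skew-symmetric. Suppose that $g$ is monotone and $K$-Lipschitz, that its range has diameter at most $\sqrt d$, and that it can be evaluated as in Lemma 7. If $\mathcal T$ has a zero of norm at most a given integer $\rho_0\ge1$, then a point with $\|\mathcal T(y)\|\le\varepsilon$ can be found in time polynomial in $1/\varepsilon$, $\log K$, $\log\rho_0$ and the input length.*

*Proof.* Put $\rho_j=2^{-j}\rho_0$. Choose a polynomially large $J\ge1$ with $(K+\|\Omega\|)\rho_J\le\varepsilon/2$, and set $\eta=\varepsilon/(4J)$. Starting from $y_0=0$ and $\mathcal T_0=\mathcal T$, define
$$\mathcal T_{j+1}(y)=\mathcal T_j(y)+(\eta/\rho_j)(y-y_j).$$
Let $y_0^*$ be the given zero. For $j\ge1$, let $y_j^*$ be the zero of the continuous, strongly monotone map $\mathcal T_j$. We construct $y_j$ so that $\|y_j-y_j^*\|\le\rho_j$.

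Suppose that this holds for $j$. Monotonicity of $\mathcal T_j$ gives $\langle y_j-y_{j+1}^*,\,y_{j+1}^*-y_j^*\rangle\ge0$, so
$$\|y_j-y_{j+1}^*\|^2+\|y_{j+1}^*-y_j^*\|^2\le\rho_j^2.\tag{7}$$
Write $\mathcal T_{j+1}=g+\Omega_j$, where $\Omega_j$ is affine and $(\eta/\rho_j)$-strongly monotone. With $\sigma=\eta/(16d)$, iterate from $y_j$ the update
$$y\leftarrow(I+\sigma\rho_j\Omega_j)^{-1}\big(y-\sigma\rho_j\tilde g(y)\big).$$
Here $\tilde g$ is within $\eta/16$ of $g$. Each iterate is rounded with error at most $\sigma\eta\rho_j/32$, which keeps bit lengths polynomial.

Let $e=\|y-y_{j+1}^*\|/\rho_j$ and $\bar e=\max(e,1/2)$. The exact update fixes $y_{j+1}^*$, and the inverse map contracts by the factor $1/(1+\sigma\eta)$. Using monotonicity and the diameter bound for $g$, the next value of $e$ is at most
$$\frac{\sqrt{e^2+\sigma^2d}+\sigma\eta/8}{1+\sigma\eta}\le\frac{\bar e+3\sigma\eta/16}{1+\sigma\eta}\le(1-\sigma\eta/4)\,\bar e.$$
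Initially $e\le1$ by (7). After $O(d/\eta^2)$ steps we have $e\le1/2$, and we take that iterate as $y_{j+1}$.

Summing the distance bounds from (7) gives $\|y_J^*-y_j\|\le2\rho_j$ for $j<J$. Since $\mathcal T_J(y_J^*)=0$, it follows that $\|\mathcal T(y_J^*)\|\le2\eta J=\varepsilon/2$. By the choice of $J$, $\|\mathcal T(y_J)\|\le\varepsilon$. ∎

#### Part 3: Producing feasible plans

For each sequence, pick a pure strategy that plays it, and average these strategies for each player. This gives plans $z^\circ$ whose coordinates are all at least $1/d$.

Let $\Gamma$ be the orthogonal projection onto the solutions of the homogeneous flow constraints. Differences of realization plans lie in its range, so $Q(x)$ depends only on $\Gamma x$. Put $\bar M=\Gamma M\Gamma$, and let $\Pi$ be the orthogonal projection onto its range. Both $\bar M$ and its pseudoinverse $\bar M^+$ are rational and skew-symmetric, and $\bar M\bar M^+=\bar M^+\bar M=\Pi$. With $\nu=\varepsilon/(2d)$, define
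$$q(y)=(1-\nu)\big(Q(Mz^\circ+\Pi y)-z^\circ\big),\qquad\mathcal T(y)=\Pi q(y)-\bar M^+y.$$

The map $g=\Pi q$ satisfies the hypotheses of Lemma 8. Brouwer's theorem gives $w$ with $w=q(\bar Mw)$ and $\|w\|\le\sqrt d$, and then $\bar Mw$ is a zero of $\mathcal T$. We can therefore compute $y$ with $\|\mathcal T(y)\|\le\nu/(2d)$, and $\tilde q$ within $\nu/(2d)$ of $q(y)$. Output
$$z=z^\circ+\bar M^+y+(\Gamma-\Pi)\tilde q.$$

This vector satisfies the flow constraints. Also $\Gamma M(z-z^\circ)=\bar M(z-z^\circ)=\Pi y$, so $Q(Mz)=Q(Mz^\circ+\Pi y)$. Since $\Gamma q(y)=q(y)$,
$$z-\big((1-\nu)Q(Mz)+\nu z^\circ\big)=-\mathcal T(y)+(\Gamma-\Pi)(\tilde q-q(y)).$$
The right side has norm at most $\nu/d$, and the bracket on the left has all coordinates at least $\nu/d$. Thus $z\ge0$, so $z$ is a pair of realization plans. Finally, $\|z-Q(Mz)\|\le\nu/d+\nu\sqrt d\le\varepsilon$. ∎

### A.5 Gradients: proof of Corollary 2

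Let $f$ be the density. As a function of the payoffs $(y_s)_{s\in S}$, the probability of choosing $s$ is
$$\pi_s=\int f(t-y_s)\prod_{s'\ne s}F(t-y_{s'})\,dt.$$
For $s'\ne s$, dominated convergence gives
$$\frac{\partial\pi_s}{\partial y_{s'}}=-\int f(t-y_s)f(t-y_{s'})\prod_{s''\ne s,s'}F(t-y_{s''})\,dt.$$
Since $\int|f(t+h)-f(t)|\,dt\le|h|\operatorname{Var}(f)$, this derivative is Lipschitz in each coordinate, with constant $\max(L^2,L\operatorname{Var}f)$. Moreover, $\pi_s$ depends only on the differences $y_{s'}-y_s$. Hence $\Phi$ is $C^2$ with a $2^{O(d)}$-Lipschitz Hessian. By A.2, second differences of $\Phi$ near $Mz^*$, with step $2^{-\mathrm{poly}}$, give $H$ to any polynomial number of bits.

The matrix $H$ is positive semidefinite with norm at most $K$, and $H^{1/2}MH^{1/2}$ is skew-symmetric. Therefore
$$(I-HM)^{-1}=I+H^{1/2}\big(I-H^{1/2}MH^{1/2}\big)^{-1}H^{1/2}M$$
exists and has norm at most $1+K\|M\|$. The implicit function theorem, applied to $z=Q(Mz)$, gives
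$$\mathsf dz=(I-HM)^{-1}H\,\big(-\mathsf dP\,v^*,\ \mathsf dP^Tu^*\big).$$
By the norm bound, polynomially many bits of $H$ and $z^*$ determine this Jacobian within $2^{-k}$. Transposing, and using $M^T=-M$, gives the formula for $\nabla_P\mathcal L$. ∎
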